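# A Light Proof for Heavily Constrained SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a convex learning problem has many constraints, checking them can cost far more than taking stochastic gradient steps. The LightTouch algorithm of Cotter, Gupta and Pfeifer checks only a random subset per iteration, but its convergence proof passes through general mirror descent, a Bernstein-type martingale inequality and a multi-term noise estimate. We give a short proof of the same theorem, for the same algorithm, minibatch size and step size. This minibatch size keeps the estimated constraint violations within a constant multiple of the range of the true ones. One potential function and the Azuma–Hoeffding inequality then give a slightly stronger bound than the original.

## 1 Introduction

Shape restrictions such as monotonicity are often imposed on a learned model through a long list of convex inequalities. Mahdavi et al. (2012) showed that stochastic gradient descent (SGD) can handle a constraint through a penalty and a single final projection. With $m$ constraints, however, evaluating the penalty at every step costs $O(m/\epsilon^2)$ constraint checks to reach accuracy $\epsilon$.

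Cotter, Gupta and Pfeifer (2016), henceforth CGP, reduced this to $\tilde O((\ln m)/\epsilon^2+m(\ln m)^{3/2}/\epsilon^{3/2})$. Their algorithm, LightTouch, samples constraints from a distribution that it learns from remembered constraint values. Later work has studied other algorithms. Carmon et al. (2021) obtain a better $m$-dependent term for minimizing a maximum of convex functions, and Müller et al. (2026) test a cheaper sampling rule experimentally. We know of no proof of the LightTouch theorem other than the original.

That proof splits the dual gradient into a mean and a noise part. It carries a noise parameter through a general saddle-point bound and substitutes the minibatch size at the end. We use the minibatch size first, to show that the *whole* dual gradient stays in a fixed interval. The rest of the proof then involves neither the memory nor the minibatch size, and produces a one-term rate.

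The tools are classical. Bounding the error of a remembered value by its age times the speed of the iterates is CGP's idea. Our potential is the primal-dual Bregman distance used by Nemirovski et al. (2009), and Bansal and Gupta (2019) survey proofs in this style. Hoeffding's lemma is the textbook way to analyze exponential weights (Cesa-Bianchi and Lugosi, 2006). A union bound over individual constraints appears in Clarkson et al. (2012) and Shalev-Shwartz and Wexler (2016). Our contribution is the shorter route.

Section 2 gives the setting, Section 3 states the results, and Section 4 compares the two proofs. Appendix A contains the entire proof of the main theorem.

## 2 The Constrained Problem

Let $\mathcal W\subseteq\mathbb R^d$ be compact and convex, and let $f,g_1,\dots,g_m:\mathcal W\to\mathbb R$ be convex and Lipschitz. We study

$$\min_{w\in\mathcal W} f(w)\quad\text{s.t.}\quad g(w):=\max_j g_j(w)\le0 .$$

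We assume that the problem is feasible, and fix a minimizer $w^*$. Norms are Euclidean. Table 1 lists the notation.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $D\ge1$ | Bound on the diameter of $\mathcal W$ |
| $L_f,\ L_g$ | Lipschitz constants of $f$ and of every $g_j$ |
| $G_f,\ G_g$ | Norm bounds on the (stochastic) subgradients used for $f$ and for $\max\{0,g_j\}$ |
| $\Pi_{\mathcal W},\ \Pi_g$ | Projections onto $\mathcal W$ and onto the feasible set |
| $\gamma$ | Penalty weight |
| $G,\ B,\ H$ | $G=G_f+\gamma G_g$, $\ B=\gamma L_gD$, $\ H=G+B$ |
| $\ell,\ \Lambda$ | $\ell=1+\ln m$, $\ \Lambda=1+\ln(m/\delta)$, for a failure probability $\delta\in(0,1)$ |
| $\mathbb E_t$ | Expectation given everything before iteration $t$ |

### 2.1 Exact Penalty: One Projection Suffices

Define the scaled violations $a=(a_1,\dots,a_m)$ and the penalized objective by

$$a_j(w)=\gamma\max\{0,g_j(w)\},\qquad h(w)=f(w)+\max_j a_j(w).$$

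Each $a_j$ is convex, is $\gamma L_g$-Lipschitz and vanishes at $w^*$. Hence $0\le a_j\le B$.

Like CGP, we assume throughout that there is a $\rho>0$ with $\|v\|\ge\rho$ whenever $g(x)=0$ and $v\in\partial g(x)$, and that $\gamma>L_f/\rho$. Since $g$ has domain $\mathcal W$, the statement $v\in\partial g(x)$ means that $g(y)\ge g(x)+\langle v,y-x\rangle$ for all $y\in\mathcal W$.

The following is CGP's first lemma, which rests on a classical type of error bound (see Lewis and Pang, 1998). We prove it from scratch.

**Lemma 1.** *For every $w\in\mathcal W$,*

$$h(w)\ge f(\Pi_g(w))+(\gamma\rho-L_f)\,\|w-\Pi_g(w)\| .$$

*Proof.* In Appendix A.1. ∎

## 3 A Light Proof

Algorithm 1 is CGP's LightTouch, with the factor $\gamma$ absorbed into the memory $\mu$.

> **Algorithm 1 (LightTouch).** Hyperparameters: $T$, $\eta$ and $k\le m$. Write $q=k/m$.
>
> Choose any $w_1\in\mathcal W$. Let $p_1$ be uniform on $\{1,\dots,m\}$ and let $\mu_1=a(w_1)$. For $t=1,\dots,T$:
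>
> 1. Draw $u_t$ with $\mathbb E_tu_t\in\partial f(w_t)$, and draw $i_t\sim p_t$.
> 2. Let $v_t$ be $u_t$ plus a subgradient of $a_{i_t}$ at $w_t$. Set $w_{t+1}=\Pi_{\mathcal W}(w_t-\eta v_t)$.
> 3. Independently draw a uniform $k$-element set $S_t\subseteq\{1,\dots,m\}$.
> 4. For $j\in S_t$, set $\hat a_{t,j}=\mu_{t,j}+(a_j(w_t)-\mu_{t,j})/q$ and $\mu_{t+1,j}=a_j(w_t)$. For $j\notin S_t$, set $\hat a_{t,j}=\mu_{t+1,j}=\mu_{t,j}$.
> 5. Set $p_{t+1,j}=p_{t,j}e^{\eta\hat a_{t,j}}\big/\sum_ip_{t,i}e^{\eta\hat a_{t,i}}$.
>
> Return $\Pi_g(\bar w)$, where $\bar w=\frac1T\sum_{t=1}^Tw_t$.

By construction, $\|v_t\|\le G$ and $\mathbb E_t\hat a_t=a(w_t)$. A *constraint check* is one evaluation or differentiation of one $g_j$.

CGP's fallback algorithm, FullTouch, is SGD on $h$. It is Algorithm 1 applied to the single constraint $g$. Each of its iterations costs $m+1$ checks, to find a largest $g_j$ and differentiate it.

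### 3.1 Wanted: A Bounded Estimate

The obstacle is the factor $1/q$ in step 4, which could make $\hat a_t$ as large as $B/q$. With the step size below, each $a_j$ moves by at most $\nu B$ per iteration, where $\nu=\sqrt{\ell/T}$. A memory entry is about $1/q$ iterations old, so it is wrong by at most about $\nu B/q$. Step 4 amplifies this error to $\nu B/q^2$.

CGP's minibatch size makes $q^2$ exceed $\nu$ by a logarithmic factor. With high probability, therefore, every $\hat a_{t,j}$ lies in $[-2B,3B]$, and we are left with a method whose gradients are bounded and unbiased.

### 3.2 LightTouch: The Main Theorem

Inside $O(\cdot)$ we read $\ln x$ as $1+\ln x$ and ignore the rounding of iteration counts, as CGP's proof does. The notation $\tilde O$ hides logarithms of the iteration counts.

**Theorem 1.** *In the setting of Section 2, let $\epsilon>0$, let $T\ge144D^2H^2\Lambda/\epsilon^2$ be an integer, and define*

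$$k=\left\lceil\frac{m\,\ell^{3/4}\sqrt{1+\ln\frac1\delta}\,\sqrt{1+\ln T}}{T^{1/4}}\right\rceil .$$

*If $k\le m$, run $T$ iterations of LightTouch with $\eta=D\sqrt\ell/(H\sqrt T)$. Otherwise, run $T$ iterations of FullTouch with $\eta=D/(G\sqrt T)$. Then, with probability at least $1-\delta$, for every feasible $w$,*

$$f(\Pi_g(\bar w))-f(w)\le h(\bar w)-h(w)\le\epsilon\qquad\text{and}\qquad\|\bar w-\Pi_g(\bar w)\|\le\frac{\epsilon}{\gamma\rho-L_f}.$$

*For the least such $T$, the numbers of iterations and of constraint checks are*

$$T_\epsilon=O\!\left(\frac{(\ln m)D^2H^2\ln\frac1\delta}{\epsilon^2}\right),$$

$$C_\epsilon=\tilde O\!\left(\frac{(\ln m)D^2H^2\ln\frac1\delta}{\epsilon^2}+\frac{m(\ln m)^{3/2}(DH)^{3/2}\left(\ln\frac1\delta\right)^{5/4}}{\epsilon^{3/2}}\right).$$

*Proof.* In Appendix A.2. ∎

This contains Theorem 1 of CGP. It is slightly stronger, because the required $T$ depends on the sum of $\ln m$ and $\ln\frac1\delta$ rather than on their product.

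### 3.3 MidTouch: A By-Product

For $\lambda$-strongly convex $f$, CGP propose a two-phase variant called MidTouch, whose $w$-step size at iteration $t$ is $1/(\lambda t)$. Iterations $1,\dots,T_1$ run FullTouch. Iterations $T_1+1,\dots,T_1+T_2$ run Algorithm 1 with $k=1$, initialized at the average of the first-phase iterates. The $p$-step size is $\eta=\lambda/(2L^2)$, where $L=\gamma L_g$, and $\bar w$ is the average of the second-phase iterates.

The inequalities behind Theorem 1 also handle this variant.

**Theorem 2.** *In the setting of Section 2, if $f$ is $\lambda$-strongly convex, then MidTouch satisfies*

$$\mathbb E\|\Pi_g(\bar w)-w^*\|^2\le\mathbb E\|\bar w-w^*\|^2\le\frac{2G^2(1+\ln(T_1+T_2))+6L^2\ln m}{\lambda^2T_2}+\frac{7m^4\ell^2G^2}{\lambda^2T_1^2}.$$

*Proof.* In Appendix B. ∎

The bound is at most $\epsilon$ for $T_1=\lceil4m^2\ell G/(\lambda\sqrt\epsilon)\rceil$ and a suitable $T_2=\tilde O(\ell(G+L)^2/(\lambda^2\epsilon))$, at a cost of $O(mT_1+T_2)$ checks. These counts lie within those of CGP's Theorem 2.

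## 4 Comparison of the Proofs

Table 2 shows what replaces each part of the original proof of Theorem 1.

**Table 2: The two proofs.** CGP's results are numbered as in their arXiv version.

| Task | CGP | This paper |
|---|---|---|
| Progress per step | Mirror descent for a general distance generating function (Theorem 3, Corollary 1) | Two one-line inequalities, (3) and (4) |
| Concentration | A Bernstein-type inequality for each player (Corollaries 2, 3) | Azuma–Hoeffding for both players at once |
| Stale memory | Coupon collecting on blocks of time, then a noise parameter carried through a three-term bound (Lemmas 4, 5) | $\hat a_{t,j}\in[-2B,3B]$ |
| FullTouch | A separate analysis (Lemma 3) | The case $m=1$ |
| Solving for $T$ | Fujiwara's bound on polynomial roots | Immediate |
| LightTouch rate | $67DH\sqrt{(1+\ln m)(1+\ln\frac1\delta)/T}$ | $12DH\sqrt{(1+\ln m+\ln\frac1\delta)/T}$ |

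The shorter proof also covers two details that the original passes over. First, the most violated constraint at $\bar w$ is random, so a concentration bound for a fixed comparator must be followed by a union bound. Second, we count the $m$ checks that initialize the memory.

## 5 Conclusions

The minibatch size of LightTouch is large enough to cancel the amplification caused by importance weighting. Once this is established, the convergence theorem follows from the elementary analysis of bounded, unbiased gradient steps. The same analysis covers FullTouch and, with a reweighted potential, MidTouch.

## References

- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19:357–367, 1967.
- N. Bansal and A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing*, 15, 2019. arXiv:1712.04581.
- Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021. arXiv:2105.01778.
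- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- K. L. Clarkson, E. Hazan and D. P. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 59, 2012.
- A. Cotter, M. Gupta and J. Pfeifer. A light touch for heavily constrained SGD. *COLT*, pages 729–771, 2016. arXiv:1512.04960.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.
- A. S. Lewis and J.-S. Pang. Error bounds for convex inequality systems. In *Generalized Convexity, Generalized Monotonicity: Recent Results*. Kluwer, 1998.
- M. Mahdavi, T. Yang, R. Jin, S. Zhu and J. Yi. Stochastic gradient descent with only one projection. *NIPS*, 2012.
- E. Müller, N. Dimitrieski, M.-A. Belabbas and C. Ebenbauer. Adaptive constraint sampling for stochastic gradient methods in constrained optimization. arXiv:2611.17076, 2026.
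- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19:1574–1609, 2009.
- S. Shalev-Shwartz and Y. Wexler. Minimizing the maximal loss: How and why. *ICML*, 2016. arXiv:1602.01690.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.

## Appendix A: Analysis of LightTouch and FullTouch

We use two standard probability facts (Hoeffding, 1963; Azuma, 1967).

- **Hoeffding's lemma.** If $Z$ takes values in an interval of length $R$, then $\ln\mathbb Ee^{\eta Z}\le\eta\,\mathbb EZ+\eta^2R^2/8$.
- **Azuma–Hoeffding.** If $Z_1,\dots,Z_T$ is an adapted sequence with $|Z_t|\le c$, and $x>0$, then $\frac1T\sum_t(\mathbb E_tZ_t-Z_t)\le c\sqrt{2x/T}$ with probability at least $1-e^{-x}$.

### A.1 The Final Projection

*Proof of Lemma 1.* The claim is trivial for feasible $w$. Otherwise, put $x=\Pi_g(w)$, $r=\|w-x\|$ and $u=(w-x)/r$. Since $f(w)\ge f(x)-L_fr$, it suffices to show that $g(w)\ge\rho r$.

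Consider the convex function of one variable

$$\varphi(s)=\min\{g(y):y\in\mathcal W,\ \langle u,y-x\rangle=s\},\qquad\min\emptyset=+\infty .$$

It is finite on $[0,r]$. Because $x$ is a projection, every feasible $y$ has $\langle u,y-x\rangle\le0$, so $\varphi(s)>0$ for $s>0$. Convexity then forces $\varphi(0)\ge0$. Since also $\varphi(0)\le g(x)\le0$, we have $\varphi(0)=g(x)=0$.

Let $c\in[0,\infty)$ be the right derivative of $\varphi$ at $0$. Then $\varphi(s)\ge cs$ for all $s$, that is, $g(y)\ge\langle cu,y-x\rangle$ for all $y\in\mathcal W$. Thus $cu\in\partial g(x)$, so $c\ge\rho$. Taking $y=w$ gives $g(w)\ge\rho r$. ∎

### A.2 The Convergence Rate

Let $R_t$ be the largest value of $\max_j\hat a_{t,j}-\min_j\hat a_{t,j}$ over all possible choices of $S_t$. It depends only on $w_t$ and $\mu_t$, so it is known before iteration $t$. We first make Section 3.1 precise.

**Lemma 2.** *With $k\le m$ and $\eta$ as in Theorem 1, $\max_{t\le T}R_t\le5B$ with probability at least $1-\delta/2$.*

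*Proof.* Put $\nu=\sqrt{\ell/T}$. One iteration changes $a_j(w_t)$ by at most $\gamma L_g\eta G\le\nu B$. The definition of $k$ gives

$$q^2/\nu\ \ge\ (1+\ln m)\left(1+\ln\tfrac1\delta\right)(1+\ln T)\ \ge\ 1+\ln(mT/\delta).$$

In particular $q/\nu\ge1$, so $n=\lceil q/\nu\rceil\le2q/\nu$.

We have $\mu_{t,j}=a_j(w_s)$, where $s$ is the last iteration before $t$ with $j\in S_s$, or the first iteration if there is none. Call $t-s$ the *age* of $\mu_{t,j}$. It exceeds $n$ only if $S_{t-n},\dots,S_{t-1}$ all miss $j$, so

$$\Pr(\text{age of }\mu_{t,j}>n)\le(1-q)^n\le e^{-qn}.\tag{1}$$

For our $n$, this is at most $\delta/(emT)$. With probability at least $1-\delta/2$, therefore, all $mT$ ages are at most $n$. In that case $|a_j(w_t)-\mu_{t,j}|\le n\nu B\le2qB$. Whichever set $S_t$ is drawn, $\hat a_{t,j}$ is then within $2B$ of $\mu_{t,j}\in[0,B]$. ∎

The next lemma uses nothing about $\hat a_t$ except its mean and its range.

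**Lemma 3.** *Run Algorithm 1 with any $T$, $\eta>0$ and $k$, and fix $R\ge0$. Outside an event of probability at most $\delta/2$, if $\max_{t\le T}R_t\le R$, then*

$$h(\bar w)-f(w^*)\le\frac{\ell D^2}{\eta T}+\eta\left(\frac{G^2}2+\frac{R^2}8\right)+(DG+R)\sqrt{\frac{2\Lambda}T}.\tag{2}$$

*Proof.* Fix a constraint $j$. Projection is nonexpansive, so

$$\tfrac12\|w_{t+1}-w^*\|^2\le\tfrac12\|w_t-w^*\|^2-\eta\langle v_t,w_t-w^*\rangle+\tfrac12\eta^2G^2.\tag{3}$$

Hoeffding's lemma, applied to the normalizing sum in step 5, gives

$$-\ln p_{t+1,j}\le-\ln p_{t,j}-\eta\big(\hat a_{t,j}-\langle p_t,\hat a_t\rangle\big)+\tfrac18\eta^2R_t^2.\tag{4}$$

The potential $\frac12\|w_t-w^*\|^2-\ln p_{t,j}$ is nonnegative, and is initially at most $D^2/2+\ln m\le\ell D^2$. Define

$$X_{t,j}=\langle v_t,w_t-w^*\rangle+\hat a_{t,j}-\langle p_t,\hat a_t\rangle .$$

Adding (3) and (4) and summing over $t$ shows that, when $\max_tR_t\le R$, the average $\frac1T\sum_tX_{t,j}$ is at most the sum of the first two terms on the right of (2).

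Convexity and $a(w^*)=0$ give $\mathbb E_t\langle v_t,w_t-w^*\rangle\ge f(w_t)-f(w^*)+\langle p_t,a(w_t)\rangle$. Since $\mathbb E_t\hat a_t=a(w_t)$, the terms containing $p_t$ cancel:

$$\mathbb E_tX_{t,j}\ge f(w_t)+a_j(w_t)-f(w^*).\tag{5}$$

By Jensen's inequality, $\frac1T\sum_t\mathbb E_tX_{t,j}\ge f(\bar w)+a_j(\bar w)-f(w^*)$.

It remains to compare the two averages. We have $|X_{t,j}|\le DG+R_t$. Apply Azuma–Hoeffding to $Z_t=X_{t,j}\mathbf 1\{R_t\le R\}$, whose indicator is known before iteration $t$. Outside an event of probability at most $e^{-\Lambda}\le\delta/(2m)$, if $\max_tR_t\le R$, then

$$\frac1T\sum_t\big(\mathbb E_tX_{t,j}-X_{t,j}\big)\le(DG+R)\sqrt{2\Lambda/T}.$$

Thus $f(\bar w)+a_j(\bar w)-f(w^*)$ is at most the right side of (2). A union bound over $j$ finishes the proof, because $h=f+\max_ja_j$. ∎

The main theorem follows by substitution.

*Proof of Theorem 1.* If $k\le m$, combine Lemmas 2 and 3 with $R=5B$. Since $\ell\le\Lambda$, $D\ge1$ and $H=G+B$, with probability at least $1-\delta$,

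$$h(\bar w)-f(w^*)\le\left(1+\tfrac{25}8+5\sqrt2\right)DH\sqrt{\Lambda/T}\le12DH\sqrt{\Lambda/T}\le\epsilon .$$

If $k>m$, apply Lemma 3 to the single constraint $g$, for which $R_t=0$. The bound is then at most $(1+\frac12+\sqrt2)DG\sqrt{\Lambda/T}\le\epsilon$.

In either case, Lemma 1 gives, for every feasible $w$,

$$f(\Pi_g(\bar w))+(\gamma\rho-L_f)\|\bar w-\Pi_g(\bar w)\|\le h(\bar w)\le f(w^*)+\epsilon\le f(w)+\epsilon .$$

The first conclusion follows because $h(w)=f(w)$. The second follows by taking $w=\Pi_g(\bar w)$.

LightTouch makes $m+(k+1)T\le3kT$ checks, since $m\le kT$. FullTouch is used only when $k>m$, and makes $(m+1)T\le kT$ checks. Finally,

$$kT\le T+m(\ell T)^{3/4}\sqrt{\left(1+\ln\tfrac1\delta\right)(1+\ln T)}\qquad\text{and}\qquad\Lambda\le\ell\left(1+\ln\tfrac1\delta\right),$$

which give the stated $T_\epsilon$ and $C_\epsilon$. ∎

## Appendix B: Analysis of the Strongly Convex Variant

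This appendix is not needed for Theorem 1. It also uses the minimax theorem: minimum and maximum can be exchanged for a continuous convex-concave function on a product of compact convex sets (Sion, 1958).

*Proof of Theorem 2.* Write $r_t=\|w_t-w^*\|$. Lemma 1 gives $\min_{\mathcal W}h=f(w^*)$. By the minimax theorem, there is a probability vector $p^*$ such that $w^*$ minimizes $f+\langle p^*,a\rangle$ over $\mathcal W$. Strong convexity then gives

$$f(w_t)+\langle p^*,a(w_t)\rangle-f(w^*)\ge\tfrac\lambda2r_t^2 .$$

Strong convexity also adds $\frac\lambda2r_t^2$ to the right side of (5). Hence $\sum_jp_j^*\,\mathbb E_tX_{t,j}\ge\lambda r_t^2$.

Use the potential $\Psi_t=\frac{\lambda(t-1)}2r_t^2-\frac1\eta\sum_jp_j^*\ln p_{t,j}\ge0$. Take (3) with step size $1/(\lambda t)$ and multiply it by $\lambda t$. Adding (4) with weights $p_j^*/\eta$ yields

$$\tfrac\lambda2r_t^2\le\Psi_t-\mathbb E_t\Psi_{t+1}+\frac{G^2}{2\lambda t}+\frac{\eta R_t^2}8.\tag{6}$$

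*First phase.* Apply (6) to the single constraint $g$, so that $R_t=0$ and $\Psi_1=0$. Summing gives $\frac\lambda2\sum_{t\le T_1}\mathbb Er_t^2\le\sum_{t\le T_1}G^2/(2\lambda t)$. By Jensen's inequality, the second phase therefore starts with

$$\mathbb E\Psi_{T_1+1}\le\sum_{t\le T_1}\frac{G^2}{2\lambda t}+\frac{\ln m}\eta .$$

*Second phase.* Let $A_t$ be the largest age in $\mu_t$. Inequality (1) holds for every integer $n\ge0$, now with $q=1/m$. Thus $\Pr(A_t>mx)\le e^{\ell-x}$ for all $x\ge0$, and

$$\mathbb EA_t^2\le m^2(\ell^2+2\ell+2)\le5m^2\ell^2 .$$

Each step has length at most $G/(\lambda T_1)$, so

$$|\hat a_{t,j}-a_j(w_t)|\le m\,|\mu_{t,j}-a_j(w_t)|\le\frac{mLGA_t}{\lambda T_1}.$$

Also $0\le a_j(w_t)\le Lr_t$, so $R_t\le Lr_t+2mLGA_t/(\lambda T_1)$. With $\eta=\lambda/(2L^2)$, this gives

$$\frac\eta8\,\mathbb ER_t^2\le\frac\lambda8\,\mathbb Er_t^2+\frac{5m^4\ell^2G^2}{2\lambda T_1^2}.$$

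Summing (6) over the second phase, we obtain

$$\frac{3\lambda}8\sum_{t=T_1+1}^{T_1+T_2}\mathbb Er_t^2\le\frac{G^2(1+\ln(T_1+T_2))}{2\lambda}+\frac{2L^2\ln m}\lambda+\frac{5m^4\ell^2G^2T_2}{2\lambda T_1^2}.$$

Divide by $3\lambda T_2/8$ and apply Jensen's inequality to bound $\mathbb E\|\bar w-w^*\|^2$. Since $w^*$ is feasible, $\Pi_g$ does not increase the distance to it. ∎
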